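# Information Transfer in Polynomial Input-Output Systems: A Rate–Degree Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial system of degree $D$ maps $N$ i.i.d. samples to $M$ real outputs, which are observed without noise. Suppose that the source density is bounded, compactly supported, and bounded away from zero on some interval. We show that the outputs carry at most
$$Mn\ln 2+C\,MD\ln\Big(2+\frac{N}{MD}\Big)$$
nats about the input quantized with step $2^{-n}$, where $C$ depends only on the source. Consequently, no reconstructor recovers a fixed fraction of the input variance unless the rate $M/N$ is at least of order $1/D$. This consequence also holds for Gaussian sources.

If the support of the source has a gap, a rate of order $1/D$ does recover a fixed fraction of the variance. The order of the converse is therefore optimal. For polynomial encoders, the result replaces a converse that Geiger and Kubin stated for all Lipschitz encoders and that fails in that generality.

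## I. Introduction

A linear system with $M$ outputs preserves at most $M$ of the $N$ units of variance of a white Gaussian vector. For a nonlinear system, counting outputs is not enough, because the digits of one real number can store many others. Any limit on compression must depend on how nonlinear the system is.

Geiger and Kubin [1] measure what a system $Y=g(X)$ preserves by $I(\hat X_n;Y)$, where $\hat X_n$ is a fine quantization of the input. Their Proposition 4 asserts that, for Lipschitz $g$, the preserved fraction tends to the ratio of the information dimensions of output and input. Their Corollary 6 deduces a converse for analog compression. Neither statement holds in this generality: a single smooth output can determine the entire input with probability close to one (Example 1).

By Weierstrass' theorem, polynomials imitate such a system at any fixed resolution. We ask what degree this requires, or equivalently, how far an encoder of degree $D$ can compress when the decoder is unrestricted. For the memoryless sources considered below, we show that the compression ratio at any fixed nontrivial distortion is at most proportional to $D$, uniformly in the block length. Sources with a gap in their support attain this order over a range of distortions.

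### A. Related Work

Wu and Verdú [2] introduced almost lossless analog compression under regularity constraints on the encoder or the decoder. The closest converse we know is that of Alberti et al. [3]. They show that a real-analytic map to a space of lower dimension cannot be injective on a set of positive measure, and their smooth counterexample shows that analyticity matters. Their theorem excludes exact recovery, but does not bound the mean-squared error or the information transferred at a given resolution. Geiger and Koch [4] showed that the chain rule for information dimension can fail, and Alpert and Guth [5] constructed continuous maps most of whose fibers are small.

Dimension-free estimates for a single polynomial include those of Carbery and Wright [6] and of Kane [7]. From [7] we borrow the idea of restricting a polynomial to a measure-preserving circle. Yomdin [8] bounded the size of the image of a polynomial map in terms of its derivative, with constants depending on the dimension. We know of no earlier converse for approximate recovery from a number of noiseless polynomial outputs that grows with the block length.

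Our proof uses the fact that complex varieties cannot be small, which goes back to Lelong (see [9]) and of which Klartag [10] proved a Gaussian form. Lemma 2 is a weighted variant of the heat kernel comparison of Cheng, Li, and Yau [11]. The new steps are to turn this fact into an entropy bound for a real system and to control the Jacobian along the complex fibers with no loss in the block length.

### B. Outline and Contributions

Section II fixes the notation and explains the difficulty with two examples. Section III contains the main results: an entropy inequality (Proposition 1), the bound on information transfer (Proposition 3), and the converse for reconstruction (Corollary 1). Section IV shows that the converse has the optimal order. Section V applies it to decimated Volterra filters, and Section VI lists what is not settled here. Proposition 1 is proved in the appendices.

## II. Definitions and Elementary Examples

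### A. Notation

Logarithms are natural. The input $X=(X_1,\dots,X_N)$ has i.i.d. coordinates, whose common law is the *source*. As in [1], $\hat X_n=\lfloor 2^nX\rfloor/2^n$ for integers $n\ge0$.

**Definition 1** (Admissible Source). A source is *admissible* if it has a probability density function (PDF) that is bounded, compactly supported, and bounded away from zero on some interval.

We write $K$ for the supremum of the PDF. The letter $C$ denotes constants that depend only on the source and may change from line to line. In the proofs we take the support to lie in $[-1,1]$. This is achieved by scaling with a power of two, which only changes the constants.

**Definition 2** (Polynomial System). A *system of degree $D\ge1$* is a map $g:\mathbb R^N\to\mathbb R^M$ whose coordinates are polynomials of total degree at most $D$. Its output is $Y=g(X)$ and its rate is $R=M/N$. Its *rank* is the maximal rank of its Jacobian matrix $\mathcal J_g$.

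The coefficients of $g$ are unrestricted. For an $M$-element set $s\subseteq\{1,\dots,N\}$, let $P_s$ be the minor of $\mathcal J_g$ with columns $s$, and put
$$J(z)=\Big(\sum_s|P_s(z)|^2\Big)^{1/2},\qquad z\in\mathbb C^N .$$
We abbreviate
$$\kappa=MD,\qquad \omega(t)=t\ln(2+1/t),\qquad \Lambda=\kappa\ln(2+N/\kappa)=N\omega(RD).$$
The function $\omega$ is increasing and tends to zero as $t\to0$. For $M\le N$, the estimate $\binom{2N}{M}\le(2eN/M)^M$ gives
$$M+M\ln D+\ln\binom{2N}{M}\le C\Lambda. \tag{1}$$

We use the area and coarea formulas [12] and two facts from algebraic geometry [13].

- *Bézout's inequality.* The complex solution set of $M$ equations of degree at most $D$ has at most $D^M$ irreducible components. In particular, such a system in $M$ unknowns has at most $D^M$ solutions with nonzero Jacobian determinant.
- *The algebraic Sard theorem.* The critical values of a polynomial map $\mathbb C^N\to\mathbb C^M$ lie in a proper algebraic subset of $\mathbb C^M$.

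If $g$ has rank $M$ and $X$ has a PDF, then $Y$ has a PDF. Hence $Y$ is almost surely a regular value of the complex extension of $g$.

### B. Smoothness and Second Moments Do Not Suffice

The first example is a simple variant of the phenomenon in [3].

*Example 1 (Smooth Encoder).* Let $X$ be uniform on $[0,1]^N$, and list all binary digits of all its coordinates as $B_1,B_2,\dots$. Choose smooth compactly supported functions $\phi_k$ with $\Pr(\phi_k(X)\ne B_k)\le\epsilon2^{-k}$. Choose $0<c_{k+1}\le c_k/3$ decreasing so quickly that $g=\sum_kc_k\phi_k$ converges uniformly with all derivatives.

Then $g$ is smooth and Lipschitz. With probability at least $1-\epsilon$, its output equals $\sum_kc_kB_k$, from which all digits can be read off. The rate is $1/N$, and Fano's inequality gives
$$I(\hat X_n;Y)\ge(1-\epsilon)Nn\ln2-\ln2 .$$
For large $N$ this contradicts [1, Prop. 4 and Cor. 6]. The proof given there subtracts two infinite mutual informations.

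For polynomial systems, the task will be to compare $h(Y)$ with $\mathrm E\ln J(X)$. The usual maximum-entropy bound cannot do this.

*Example 2 (Shear).* For $g(x)=(x_1,x_2+\alpha x_1^2)$ we have $J\equiv1$, and $h(Y)$ does not depend on $\alpha$. The determinant of the covariance matrix of $Y$, however, is unbounded in $\alpha$. Second moments do not detect that the output lies close to a curve.

## III. Information Transfer in Polynomial Systems

### A. Differential Entropy and the Jacobian

For piecewise bijective systems, [1, Prop. 7] relates the output entropy to the expected logarithm of the Jacobian determinant. The following is a counterpart for systems that reduce the dimension.

**Proposition 1** (Output Entropy). *Let the source be admissible, and let $g$ have degree $D$ and rank $M<N$. Then*
$$h(Y)\le\mathrm E\ln J(X)+C\Lambda .$$

*Proof:* See Appendix B. ∎

The idea is as follows. A real fiber of $g$ may be tiny, but the complex fiber through the same point has large area. All complex fibers over real output values lie in the single real variety $\{\operatorname{Im}g=0\}$, whose area is limited by its degree. This limits the volume that the likely output values can occupy.

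The expectation in Proposition 1 is finite, since the logarithm of the modulus of a nonzero polynomial is locally integrable. For a bound in the other direction, let $S$ be the first set $s$, in a fixed order, that maximizes $|P_s(X)|$. Let $X_{S^c}$ collect the remaining $N-M$ coordinates.

**Proposition 2** (Conditional Output Entropy). *Under the assumptions of Proposition 1,*
$$h(Y|S,X_{S^c})\ge\mathrm E\ln J(X)-C\Lambda .$$

*Proof:* We count preimages, as in [1, Prop. 9]. Since $P_S(X)\neq0$ almost surely, $Y$ has a conditional PDF $p(\cdot|s,x_{s^c})$. For fixed $s$ and $x_{s^c}$, the area formula and Bézout's inequality give
$$\int p(g(x)|s,x_{s^c})\,|P_s(x)|\,dx_s\le D^M .$$
For each fixed $s$, the vector $X_s$ is independent of $X_{s^c}$ and has a PDF bounded by $K^M$. Summing over $s$ yields
$$\mathrm E\big\{p(Y|S,X_{S^c})\,|P_S(X)|\big\}\le\binom NM(KD)^M .$$
We apply Jensen's inequality and use $|P_S(X)|\ge\binom NM^{-1/2}J(X)$ to get
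$$h(Y|S,X_{S^c})\ge \mathrm E\ln J(X)-\tfrac32\ln\binom NM-M\ln(KD).$$
The claim follows from (1). ∎

### B. Upper Bound on the Information Transfer

Subtracting the two bounds removes the Jacobian:
$$I(S,X_{S^c};Y)\le C\Lambda. \tag{2}$$
Thus, once $M$ suitably chosen coordinates are set aside, the output tells at most $C\Lambda$ nats about all the others, even at infinite resolution.

**Proposition 3** (Information Transfer). *For an admissible source, all $N,M,D\ge1$, every system of degree $D$, and every $n\ge0$,*
$$I(\hat X_n;Y)\le Mn\ln2+C\,MD\ln\Big(2+\frac N{MD}\Big).$$

*Proof:* Suppose first that $g$ has rank $M$. Each quantized coordinate almost surely takes one of $2^{n+1}$ values, which settles the case $M=N$. For $M<N$, (2) gives
$$I(\hat X_n;Y)\le I(S,X_{S^c};Y)+H(\hat X_n|S,X_{S^c})\le C\Lambda+M(n+1)\ln2 .$$

Now let $g$ have rank $m<M$. If $m=0$, the output is constant. Otherwise, select $m$ outputs that form a system $\tilde g$ of rank $m$, and put $\tilde Y=\tilde g(X)$.

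The complex fiber of $\tilde g$ over a regular value is a manifold with at most $D^m$ connected components. Along it, $\mathcal J_g$ and $\mathcal J_{\tilde g}$ have the same kernel, so $g$ is constant on each component. Hence $H(Y|\tilde Y)\le m\ln D$, and
$$I(\hat X_n;Y)\le I(\hat X_n;\tilde Y)+m\ln D .$$
We apply the first case to $\tilde g$ and use the monotonicity of $\omega$. ∎

As $n\to\infty$, this recovers the bound $M/N$ on the relative information transfer that one expects from [1]. The new content is the second term, which is uniform in the resolution and in the coefficients of $g$. Per input sample, it depends only on the product $RD$.

### C. Reconstruction Error

Let
$$\mathrm{mse}(g)=\inf_r\frac1N\,\mathrm E|X-r(Y)|^2,$$
where the infimum is over all measurable reconstructors $r$.

**Corollary 1** (Converse for Polynomial Encoders).

*(a) Let the source be $p\mu_0+(1-p)\nu$ with $0<p\le1$, where $\mu_0$ is admissible with variance $\sigma_0^2$ and $\nu$ is any probability law. Every system of degree $D$ and rate $R$ satisfies*
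$$\mathrm{mse}(g)\ge p\sigma_0^2-C\,\omega(RD),$$
*where $C$ depends only on $\mu_0$.*

*(b) Let the source have finite variance $\sigma^2$ and a PDF that is bounded away from zero on some interval. For every $\delta<\sigma^2$ there is $c>0$, depending only on $\delta$ and the source, such that*
$$\mathrm{mse}(g)\le\delta\quad\Longrightarrow\quad R\ge c/D .$$

*Proof:* Take $p=1$ first, and let $\hat X_{n,j}$ be the $j$-th quantized coordinate. It lies in $[-1,1]$, so Pinsker's inequality gives $\operatorname{Var}(\mathrm E\{\hat X_{n,j}|Y\})\le2I(\hat X_{n,j};Y)$. Therefore
$$\operatorname{Var}(\mathrm E\{X_j|Y\})\le4I(\hat X_{n,j};Y)+2\cdot4^{-n}.$$
By independence, $\sum_jI(\hat X_{n,j};Y)\le I(\hat X_n;Y)$. Choose $n=\lceil\log_2(2+N/\kappa)\rceil$, so that both $Mn$ and $N4^{-n}$ are at most $C\Lambda$. Proposition 3 then shows that the total mean-squared error is at least $N\sigma_0^2-C\Lambda$.

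For general $p$, tell the reconstructor which coordinates were drawn from $\nu$, together with their values. What remains is a system of degree $D$ with $N'\le N$ inputs drawn from $\mu_0$. Its total mean-squared error is at least $N'\sigma_0^2-C\Lambda$. Since $\mathrm EN'=pN$, part (a) follows.

For (b), let $f$ be the PDF, and let $p\mu_0$ have density $\min\{f,A\}$ on $[-A,A]$ and zero elsewhere. For large $A$, the law $\mu_0$ is admissible and $p\sigma_0^2>\delta$. Part (a) then bounds $\omega(RD)$, and hence $RD$, from below. ∎

Part (b) covers the Gaussian source. It also covers encoders whose outputs are ratios of polynomials of degree $D$, since revealing numerators and denominators separately only doubles $M$.

## IV. Tightness of the Converse

**Definition 3** (Gap). A source supported in $[-1,1]$ has a *gap* if some interval $(x_0-\gamma,x_0+\gamma)$ with $\gamma>0$ has probability zero, while both sides of it have positive probability. We put $W_j=\mathbb 1\{X_j>x_0\}$ and $\sigma_W^2=\operatorname{Var}(\mathrm E\{X_1|W_1\})>0$.

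**Proposition 4** (Achievability). *Let the source have a gap and variance $\sigma^2$. For all $N,M,D\ge1$ there is a system of degree $D$ whose output almost surely determines $W_1,\dots,W_{N'}$ for some $N'\ge\min\{N,\gamma^2MD/8\}$. In particular,*
$$\mathrm{mse}(g)\le\sigma^2-\sigma_W^2\min\{1,\gamma^2RD/8\}.$$

*Proof:* If $\gamma^2D<4$, output $\min\{M,N\}$ coordinates of the input. Otherwise, put $b=\lfloor\gamma^2D/4\rfloor\ge\gamma^2D/8$.

Let $T(x)$ be the probability that the average of $D$ independent $\pm1$ variables with mean $x$ exceeds $x_0$. This is a Bernstein polynomial of degree at most $D$. By Hoeffding's inequality, almost surely
$$|T(X_j)-W_j|\le e^{-\gamma^2D/2}\le e^{-2b}.$$
The output $\sum_{j=1}^b2^{j-1}T(X_j)$ thus differs from the integer $\sum_{j=1}^b2^{j-1}W_j$ by at most $2^be^{-2b}<1/2$. Rounding recovers $W_1,\dots,W_b$.

We let the outputs treat disjoint blocks of at most $b$ inputs in this way. Each input so treated is estimated by $\mathrm E\{X_j|W_j\}$, and every other input by its mean. ∎

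If $2^{-n}\le\gamma$, then $\hat X_n$ determines every $W_j$, so this system has $I(\hat X_n;Y)\ge N'H(W_1)$. For $MD\le N$, the second term of Proposition 3 is therefore optimal up to its logarithmic factor. At a fixed distortion, that factor only affects the constant.

**Corollary 2** (Optimal Number of Outputs). *Let the source be admissible and have a gap, and let $\sigma^2-\sigma_W^2\le\delta<\sigma^2$. Let $M^*(N,D)$ be the least number of outputs of a system of degree $D$ with $\mathrm{mse}(g)\le\delta$. There is $c>0$, depending only on $\delta$ and the source, such that for all $N,D\ge1$,*
$$\frac{cN}D\le M^*(N,D)\le\Big\lceil\frac{8N}{\gamma^2D}\Big\rceil .$$

*Proof:* Combine Corollary 1(b) with Proposition 4. ∎

For a source that is uniform on two short intervals far apart, this range of $\delta$ covers all but a small part of $(0,\sigma^2)$.

*Example 3 (Sparse Source).* Let a sample be zero with probability $1-p$ and otherwise uniform on $\{1/2\le|x|\le1\}$. Its variance equals $p\sigma_0^2$, so Corollary 1(a) applies to every nontrivial distortion. The source has the gap $(0,1/2)$. The conclusion of Corollary 2 thus holds for this discrete-continuous mixture as well.

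*Example 4 (Connected Support).* Let the PDF be proportional to $e^{-1/|x|}$ on $[-1,1]$, which is admissible. For large $D$, use the construction above with $x_0=0$ and $\gamma=1/(2\ln D)$. A block contains a sample in $(-\gamma,\gamma)$ with probability $O(1/D)$, and all other blocks are decoded correctly. For large $N$, a rate $O(\ln^2D/D)$ hence achieves the distortion $\operatorname{Var}(|X_1|)+O(1/D)$. The exponent of $D$ in Corollary 1 therefore cannot be improved by assuming that the support is an interval.

## V. Implications for a System Theory

Volterra systems are named in [1] as a class to which its theory might be extended. Consider a Volterra filter of order $D$ and finite memory $\ell$, driven by an i.i.d. admissible source and followed by decimation by a factor $L$.

At most $(N+\ell)/L+1$ retained outputs depend on a given block of $N$ inputs. Reveal all other inputs to the reconstructor, apply Corollary 1(a), and let $N\to\infty$. The long-run mean-squared error of any reconstruction is then at least
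$$\sigma^2-C\,\frac DL\ln\Big(2+\frac LD\Big).$$
Neither the memory nor the coefficients of the filter enter this bound. If the decimation factor is much larger than the order, no receiver does appreciably better than guessing the mean.

## VI. Open Issues and Outlook

We do not know whether the logarithmic factor in Proposition 3 can be removed. For a particular source without a gap, such as the Gaussian, we prove that a rate of order $1/D$ is necessary, but do not claim that it is sufficient. For sources with atoms, our argument bounds the reconstruction error but not the information that the output carries about which samples are atoms. Finally, the lower bound on the PDF is used only in Lemma 3, and it may be unnecessary.

## VII. Conclusion

The dimension-counting converse of [1] fails for smooth systems, but it has a finite-resolution form for polynomial ones. For admissible memoryless sources, the additional information per sample is controlled by the product of rate and degree. Recovering a fixed fraction of the variance requires this product to stay bounded away from zero, and sources with a gap show that no stronger order of growth can be required.

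## Appendix A: Three Lemmas

Let $\mathcal L_\kappa$ be the class of smooth plurisubharmonic functions $u$ on $\mathbb C^N$ with $u(z)\le\kappa\ln(1+|z|)+O(1)$. Let $\mathbb D^N$ be the open unit polydisc, $\Delta$ the Euclidean Laplacian, and $\mathcal H^j$ the $j$-dimensional Hausdorff measure. The vector $\zeta$ has independent coordinates that are uniform on the unit circle, and it is independent of all other variables.

For bounded complex random variables, write $A\prec B$ if the function
$$w\mapsto\mathrm E\ln|w-B|-\mathrm E\ln|w-A|$$
is nonnegative and has compact support. The distributional Laplacian of this function is $2\pi$ times the difference of the laws of $B$ and $A$. Hence $A\prec B$ implies $\mathrm E\chi(A)\le\mathrm E\chi(B)$ for every smooth subharmonic $\chi$. For vectors with independent coordinates, we replace one coordinate at a time and obtain
$$A_j\prec B_j\ \text{ for all }j\quad\Longrightarrow\quad \mathrm Eu(A)\le\mathrm Eu(B)\quad\text{for all }u\in\mathcal L_\kappa. \tag{3}$$

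The first lemma replaces $u$ by a majorant whose Laplacian is bounded independently of $N$.

**Lemma 1.** *For $u\in\mathcal L_\kappa$ there is a smooth plurisubharmonic $v$ on $\mathbb C^N$ with $v(0)\le\mathrm Eu(100\zeta)$ such that, on $\mathbb D^N$,*
$$v\ge u\qquad\text{and}\qquad\Delta v\le50\kappa .$$

*Proof:* Define a random pair $(\lambda,\xi)\in\mathbb C^2$ by choosing one of two cases, each with probability $1/2$.

1. $\lambda=0$, and $\xi$ is uniform on the circle of radius $100$.
2. $\lambda=5e^{i\theta}$, where $\theta$ has the density $\frac1{2\pi}\big(1+4\sum_{k\ge1}5^{-k}\cos k\theta\big)$, and $\xi$ is independently uniform on the unit disc.

This density is nonnegative, and it is chosen so that $\mathrm E\lambda^k=1$ for all $k\ge1$. With independent copies $(\lambda_j,\xi_j)$, put
$$v(z)=\mathrm E\,u(\lambda_1z_1+\xi_1,\dots,\lambda_Nz_N+\xi_N).$$
The function $v$ is smooth and plurisubharmonic. Since $\mathrm E\ln|w-\xi|=\mathrm E\ln\max\{|w|,|\xi|\}$, we have $\xi_j\prec100\zeta_j$, and (3) gives the bound on $v(0)$.

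To prove $v\ge u$, it suffices by (3) to show that $z\prec\lambda z+\xi$ for scalars $|z|<1$. For $|w|\ge6$, rotational invariance of $\xi$ and the power series of the logarithm give
$$\mathrm E\ln|w-\lambda z-\xi|\ge\mathrm E\ln|w-\lambda z|=\ln|w-z| ,$$
with equality if $|w|\ge100$. For $|w|<6$, we use that the logarithmic potential of the uniform law on the unit disc is at least $-1/2$. This gives
$$\mathrm E\ln|w-\lambda z-\xi|\ge\tfrac12\ln100-\tfrac14>\ln7\ge\ln|w-z| .$$

It remains to bound $\Delta v$. Fix $z\in\mathbb D^N$. Let $\chi_j(w)$ be the expectation defining $v(z)$, with the $j$-th argument of $u$ replaced by $w$. This function is subharmonic. In case 2, given $\lambda$, the variable $\lambda z_j+\xi$ has a density that is at most $1/\pi$ and is supported in $\{|w|\le6\}$. Hence
$$\Delta v(z)=\sum_j\mathrm E\big\{|\lambda|^2\Delta\chi_j(\lambda z_j+\xi)\big\}\le\frac{25}{2\pi}\sum_j\int_{|w|\le6}\Delta\chi_j . \tag{4}$$

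The function $F(t)=\mathrm E\,u\big((\lambda_jz_j+t\xi_j)_j\big)$ is subharmonic and radial in $t\in\mathbb C$. For $t>0$ it is therefore convex in $\ln t$, and the growth bound on $u$ gives $F'(1)\le\kappa$. On the other hand,
$$F'(1)=\sum_j\frac{d}{dt}\Big|_{t=1}\mathrm E\chi_j(\lambda z_j+t\xi).$$
Case 2 contributes a nonnegative amount to each term, because circular means of subharmonic functions increase with the radius. By Green's formula, case 1 contributes $\frac1{4\pi}\int_{|w|\le100}\Delta\chi_j$. The last sum in (4) is thus at most $4\pi\kappa$, which completes the proof. ∎

The second lemma says that a complex manifold through the origin has large weighted area.

**Lemma 2.** *Let $V\ni0$ be a closed complex submanifold of $\mathbb C^N$ of dimension $k\ge1$. Let $v$ be smooth and plurisubharmonic on $\mathbb C^N$, with $\Delta v\le A$ on $\mathbb D^N$. For $a\ge4$,*
$$\Big(\frac a\pi\Big)^k\int_{V\cap\mathbb D^N}e^{-v(z)-(a-2)|z|^2}\,d\mathcal H^{2k}(z)\ge e^{-v(0)-A/(4a)} .$$

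*Proof:* Put $\psi(z)=-\sum_j\ln(1-|z_j|^2)\ge|z|^2$. Give $V\cap\mathbb D^N$ the metric induced by $\sum_j(1-|z_j|^2)^{-2}|dz_j|^2$. This is a Kähler metric with potential $\psi$. Every factor $(1-|z_j|^2)^{-2}$ is at least one, so the volume measure $\mu$ of this metric satisfies
$$d\mu\le e^{2\psi}\,d\mathcal H^{2k}. \tag{5}$$

Let $\Box$ be one quarter of the Laplace–Beltrami operator. On a Kähler manifold, this is the trace of the complex Hessian with respect to the metric. Restriction to a tangent space increases neither the norm of a covector nor the trace of a nonnegative Hermitian form. Consequently,
$$\Box\psi=k,\qquad|\partial\psi|^2\le|z|^2\le\psi,\qquad\Box v\le\tfrac14\Delta v\le\tfrac A4 ,$$
and therefore
$$\Box e^{-a\psi}\le a^2\Big(\psi-\frac ka\Big)e^{-a\psi},\qquad\Box e^{-v}\ge-\frac A4e^{-v}.$$

Define $Z(a)=(a/\pi)^k\int e^{-v-a\psi}\,d\mu$. Then
$$\begin{aligned}-Z'(a)&=\Big(\frac a\pi\Big)^k\int\Big(\psi-\frac ka\Big)e^{-v-a\psi}\,d\mu\\&\ge\frac1{a^2}\Big(\frac a\pi\Big)^k\int e^{-v}\,\Box e^{-a\psi}\,d\mu\\&=\frac1{a^2}\Big(\frac a\pi\Big)^k\int e^{-a\psi}\,\Box e^{-v}\,d\mu\ \ge\ -\frac A{4a^2}Z(a).\end{aligned}$$
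To justify the differentiation and the integration by parts, note that all integrands and vector fields involved are bounded by a multiple of $(1+\psi)e^{-a\psi}$. This function is integrable by (5), since $V\cap\mathbb D^N$ has finite Euclidean area. The function $\psi$ is proper, and smooth cutoffs $\eta(\psi/L)$ have gradients tending uniformly to zero as $L\to\infty$. Hence no boundary term appears.

Laplace's method at the origin gives $Z(a)\to e^{-v(0)}$ as $a\to\infty$. Integrating $(\ln Z)'\le A/(4a^2)$ from $a$ to infinity yields $Z(a)\ge e^{-v(0)-A/(4a)}$. The claim follows from (5) and $\psi\ge|z|^2$. ∎

The third lemma returns from complex arguments to the source.

**Lemma 3.** *For an admissible source, $u\in\mathcal L_\kappa$, and $\rho\ge2$,*
$$\mathrm Eu(X+\rho\zeta)\le\mathrm Eu(X)+C\kappa\ln\rho .$$

*Proof:* Let the PDF be at least $c_0>0$ on an interval of length $4b$. Let $U$ be uniform on the middle half of this interval, and let $\Phi$ be an independent uniform angle. Then $U+b\cos\Phi$ stays in the interval and has a PDF bounded by $1/(2b)$. Its law is therefore a mixture component of the source with weight $p=2bc_0$. We can thus write
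$$X_j=U_j+B_j\cos\Phi_j ,$$
with independent triples $(U_j,B_j,\Phi_j)$. Here $|U_j|\le1$, $B_j\in\{0,b\}$, $\Pr(B_j=b)=p$, and $\Phi_j$ is a uniform angle independent of $(U_j,B_j)$.

For $\tau\ge0$, put $X_j^\tau=U_j+B_j\cos(\Phi_j+i\tau)$. For fixed triples, the function
$$t\mapsto u\big((U_j+B_j\cos(\Phi_j+t))_j\big)$$
is subharmonic and $2\pi$-periodic. Its mean over $\operatorname{Re}t$ is convex in $\operatorname{Im}t$ and is at most $\kappa|\operatorname{Im}t|+O(1)$, so its slope is at most $\kappa$. A common real shift of the angles preserves their joint law. Hence
$$\mathrm Eu(X^\tau)\le\mathrm Eu(X)+\kappa\tau . \tag{6}$$

We now choose $\tau$ so that $X_j+\rho\zeta_j\prec X_j^\tau$. By Jensen's formula,
$$\mathrm E\ln|w-X_j-\rho\zeta_j|-\mathrm E\ln|w-X_j|=\mathrm E\ln^+\frac{\rho}{|w-X_j|}. \tag{7}$$
This is at most $\ln\rho+2K$, and it vanishes for $|w|>\rho+1$.

Let $G(t)=|\operatorname{Im}\arccos t|$, which satisfies $G(t)\le\ln(1+2|t|)$. Factoring $t-\cos\phi$ as a Laurent polynomial in $e^{i\phi}$ and using Jensen's formula again gives
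$$\mathrm E\ln|t-\cos(\Phi+i\tau)|=\max\{\tau,G(t)\}-\ln2 .$$
It follows that
$$\mathrm E\ln|w-X_j^\tau|-\mathrm E\ln|w-X_j|=p\,\mathrm E\Big(\tau-G\Big(\frac{w-U}b\Big)\Big)^+ , \tag{8}$$
which is nonnegative and has compact support. For
$$\tau=\ln\Big(1+\frac{2(\rho+2)}b\Big)+\frac{\ln\rho+2K}p\le C\ln\rho ,$$
the function (8) dominates (7) everywhere. Now (3) and (6) prove the lemma. ∎

## Appendix B: Proof of Proposition 1

Put
$$k=N-M,\qquad a=4+\frac N\kappa,\qquad\beta=\frac{(a-1)(a-2)}{a^4},\qquad\rho=100a^{3/2}.$$
For $y\in\mathbb R^M$, let $V_y=\{z\in\mathbb C^N:g(z)=y,\ J(z)>0\}$, and define
$$q(y)=\Big(\frac\beta\pi\Big)^N\int_{V_y}\frac{e^{-\beta|z|^2}}{J(z)}\,d\mathcal H^{2k}(z).$$
We will use Gibbs' inequality in the form
$$h(Y)\le-\mathrm E\ln q(Y)+\ln\int_{\mathbb R^M}q(y)\,dy, \tag{9}$$
and bound the two terms in turn.

*Step 1: $q$ is large at the output.* Fix $\epsilon>0$ and put $u=\frac12\ln(J^2+\epsilon)$. The minors $P_s$ have degree at most $\kappa$, so $u\in\mathcal L_\kappa$.

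Let $x\in[-1,1]^N$ be such that $y=g(x)$ is a regular value of the complex map $g$. This holds almost surely for $x=X$. Then $V_y$ is a closed complex submanifold of dimension $k$ through $x$.

Apply Lemma 1 to $z\mapsto u(x+a^{3/2}z)$. Then apply Lemma 2 to the resulting function $v$ and the manifold $a^{-3/2}(V_y-x)$. On the polydisc we have $e^{-v(z)}\le1/J(x+a^{3/2}z)$. Changing variables and enlarging the domain of integration, we obtain
$$(\pi a^2)^{-k}\int_{V_y}\frac{e^{-(a-2)|z-x|^2/a^3}}{J(z)}\,d\mathcal H^{2k}(z)\ge\exp\Big(-\mathrm Eu(x+\rho\zeta)-\frac{13\kappa}a\Big).$$

Since $|z-x|^2\ge(1-1/a)|z|^2-a|x|^2$ and $|x|^2\le N$, the numerator of the integrand is at most $e^{N/a}e^{-\beta|z|^2}$. Moreover, $\beta a^2=(1-1/a)(1-2/a)\ge e^{-5/a}$ for $a\ge4$. It follows that
$$-\ln q(g(x))\le\mathrm Eu(x+\rho\zeta)+\frac{13\kappa+6N}a+M\ln(\pi a^2).$$
We average over $x=X$, apply Lemma 3, and let $\epsilon\downarrow0$ by monotone convergence. Since $N/a\le\kappa$ and $\kappa\ln\rho\le C\Lambda$, the result is
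$$-\mathrm E\ln q(Y)\le\mathrm E\ln J(X)+C\Lambda . \tag{10}$$

*Step 2: $q$ has small total mass.* The set
$$\Sigma=\{z\in\mathbb C^N:\operatorname{Im}g(z)=0,\ J(z)>0\}$$
is a real submanifold of $\mathbb R^{2N}$ of codimension $M$. The fibers of $g:\Sigma\to\mathbb R^M$ are the sets $V_y$.

The coarea Jacobian of this map is $|\det(\mathcal J_ge_1,\dots,\mathcal J_ge_M)|$, where $e_1,\dots,e_M$ is a real orthonormal basis of the orthogonal complement of $T_zV_y$ in $T_z\Sigma$. By the Cauchy–Binet formula and the inequalities of Cauchy–Schwarz and Hadamard, it is at most $J(z)$. The coarea formula therefore gives
$$\int_{\mathbb R^M}q(y)\,dy\le\Big(\frac\beta\pi\Big)^N\int_\Sigma e^{-\beta|z|^2}\,d\mathcal H^{2N-M}(z).$$

For each set $T$ of $2N-M$ real coordinates, let $j_T$ be the Jacobian of the projection of $\Sigma$ onto these coordinates. We have $\sum_Tj_T^2=1$, and hence $\sum_Tj_T\ge1$.

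Points of $\Sigma$ with $j_T>0$ and a prescribed projection are nondegenerate solutions of the $M$ equations $\operatorname{Im}g=0$ in the remaining $M$ real unknowns. By Bézout's inequality, there are at most $D^M$ of them. The area formula thus yields
$$\int_\Sigma j_T\,e^{-\beta|z|^2}\,d\mathcal H^{2N-M}\le D^M\Big(\frac\pi\beta\Big)^{N-M/2}.$$
Summing over $T$ and using $\beta\le\pi$, we get
$$\int_{\mathbb R^M}q(y)\,dy\le\binom{2N}MD^M. \tag{11}$$

Inserting (10) and (11) into (9) and using (1) completes the proof. ∎
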